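\documentclass[a4paper,12pt]{article}
\usepackage{a4wide,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\naf}{\mathit{not}\;}
\newcommand{\la}{\leftarrow}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\AM}{\mathrm{AM}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Cyc}{\mathrm{Cyc}}
\newcommand{\head}{\mathit{head}}
\newcommand{\awfs}{\mbox{\rm A-WFS}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}

\title{Impossibility and Uniqueness Theorems for Well-founded Semantics of
Propositional Disjunctive Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

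\begin{abstract}
The well-founded semantics has been extended to disjunctive logic programs in
many ways, and none of the extensions is accepted as the intended one. We study
this problem axiomatically, for finite propositional programs with nonempty
rule heads. We first prove that no semantics allows unfolding and negative
reduction, is relevant, and agrees with the perfect models on stratified
programs. Among ten standard requirements, this is the only conflict. We then
show that giving up negative reduction leaves a canonical solution. Consider
the three-valued semantics whose models always exist, satisfy the rules, depend
only on the reduct, are invariant under partial evaluation and respect
splitting sets. There is a least such semantics, and it is the only one in
which the true atoms of fully unfolded programs are supported. Its skeptical
version meets the other nine requirements. In particular, it extends both the
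well-founded and the perfect model semantics. It can also be characterized by
argumentation and by unfounded sets, and its inference problem is
$\Pi^p_2$-complete.
\end{abstract}

\section{Introduction}

Incomplete knowledge is often disjunctive: we know that one of several
alternatives holds, but not which. Disjunctive logic programming combines such
knowledge with default negation. Two of its fragments have an agreed skeptical
semantics. Normal programs have the well-founded model \cite{vrs91}, and
stratified disjunctive programs have the perfect models \cite{prz88}. For
arbitrary programs there are many competing proposals, among them D-WFS
\cite{bd99}, STATIC \cite{prz95}, WFDS \cite{wan00} and the semantics of
\cite{adp05,hab24}. Wang and Zhou \cite{wz03} asked which semantics is the
intended one, and looked for evidence in the agreement of definitions based on
transformations, argumentation and unfounded sets. A later comparison
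\cite{kh07} still regarded a satisfactory semantics as missing.

The difficulty already shows on small programs. None of D-WFS, STATIC and WFDS
derives $p$ from
\[
a\vee b\la\,;\qquad p\la\naf a;\qquad p\la\naf b,
\]
although $p$ holds in both perfect models. Przymusinski's partial stable models
\cite{prz91} handle this program correctly and also extend the well-founded
semantics. However, they need not exist, and they are not preserved by partial
evaluation \cite{copv07}. Semi-equilibrium models \cite{aeflm16} restore
existence, but they coincide with the stable models whenever these exist, and
so do not extend the well-founded semantics.

In this paper we determine which of these defects can be avoided. All results
concern finite propositional programs with nonempty rule heads.
\begin{enumerate}
\item \emph{Impossibility.} No semantics has all four of the properties
\[
\text{Unfolding,\quad Negative reduction,\quad Relevance,\quad agreement with
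perfect models}
\]
(Theorem~\ref{thm:imp}). Four atoms suffice, and nothing is assumed about
models or truth values.

\item \emph{Classification.} Add to this list consistency, agreement with the
well-founded model, soundness for stable models and the other three
transformations of Brass and Dix. A subset of these ten requirements can be
met if and only if it omits one of the four above (Theorem~\ref{thm:class}).

\item \emph{Existence.} We define three-valued \emph{anchored models}. Every
program has one. They are the partial stable models on normal programs and the
perfect models on stratified programs. Their skeptical semantics $\awfs$ meets
every requirement except Negative reduction (Theorems~\ref{thm:am}
and~\ref{thm:awfs}). It has the same complexity as minimal model reasoning
without negation (Theorem~\ref{thm:cx}).

\item \emph{Uniqueness.} Every three-valued semantics that satisfies five
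structural postulates contains all anchored models. If it also satisfies a
support postulate, it contains nothing else (Theorem~\ref{thm:unique}). None of
the postulates mentions minimal, perfect or well-founded models.
\end{enumerate}

The first two results explain why each proposal had to miss some desirable
property. The last two single out one semantics by its behavior alone. The
closest earlier result is due to Brass and Dix \cite{bd97}. They characterized
semantics with \emph{two-valued} models by partial evaluation, and showed that
isomorphy and relevance then determine the stable semantics on
\emph{stratified} programs. We follow their method of arguing from abstract
properties. Our theorem covers all disjunctive programs, including those
without stable models, where the postulates lead to a semantics that to our
knowledge is new.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:imp} proves the
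impossibility theorem. Anchored models are introduced in Section~\ref{sec:am}
and characterized by postulates in Section~\ref{sec:ax}.
Section~\ref{sec:class} completes the classification. Section~\ref{sec:arg}
treats argumentation and unfounded sets, Section~\ref{sec:comp} treats
computation, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We fix an infinite supply of atoms. All sets of atoms below are finite. A
\emph{program} $P$ is a finite set of rules
\[
A\la B,\naf C,
\]
where $A,B,C$ are sets of atoms and $A\neq\emptyset$. The head $A$ is read as a
disjunction, and $\naf C$ stands for the literals $\naf c$ with $c\in C$. A
rule $A\la$ is a \emph{fact}. A program is \emph{normal} if all heads are
singletons, \emph{positive} if every $C$ is empty, and \emph{negative} if every
$B$ is empty. We write $B_P$ for the set of atoms of $P$ and $\head(P)$ for the
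set of those occurring in heads.

A set $M$ is a \emph{model} of a positive program $R$, written $M\models R$, if
$B\subseteq M$ implies $A\cap M\neq\emptyset$ for each rule $A\la B$ of $R$. The
set of minimal models is $\MM(R)$. Every model includes a minimal one, and
minimal models are subsets of $\head(R)$. Adding to $R$ a positive rule that
holds in all minimal models does not change $\MM(R)$.

The \emph{reduct} of $P$ by a set $J$ is
\[
P^J=\{A\la B\mid (A\la B,\naf C)\in P,\ C\cap J=\emptyset\}.
\]
If $J\subseteq J'$, then $P^{J'}\subseteq P^J$. The set $B_P$ is a model of
every reduct. A set $M$ is a \emph{stable model} if $M\in\MM(P^M)$
\cite{gl91,prz91}.

A (three-valued) \emph{interpretation} is a pair $I=(L,U)$ with $L\subseteq U$.
Atoms in $L$ are true, atoms outside the \emph{upper set} $U$ are false, and
the others are undefined. The literal $\naf c$ is true if $c$ is false, and
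false if $c$ is true. We call $I$ \emph{total} if $L=U$, and then identify it
with $U$. We put $I|V=(L\cap V,U\cap V)$.

For normal $P$, let $\Gamma(J)$ be the least model of $P^J$. The
\emph{partial stable models} of $P$ are the interpretations with $U=\Gamma(L)$
and $L=\Gamma(U)$. One of them is the \emph{well-founded model}
$(T,\Gamma(T))$, where $T$ is the least fixpoint of the monotone operator
$\Gamma^2$ \cite{vg93}.

A set $V$ \emph{splits} $P$ \cite{lt94} if each rule with a head atom in $V$
has all its atoms in $V$. These rules form the \emph{bottom} $P_V$. A program is
\emph{stratified} if it has splitting sets
$\emptyset=V_0\subseteq\cdots\subseteq V_n$ such that $B_P\subseteq V_n$ and
all negated atoms of $P_{V_i}$ lie in $V_{i-1}$. The \emph{perfect models} of a
stratified program are its stable models, and there is at least one
\cite{prz88,prz91}. We need the following form of the splitting theorem.

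\begin{lemma}\label{lem:split}
If $V$ splits $P$ and $U\models P^J$, then
\[
\{M\cap V\mid M\in\MM(P^J),\ M\subseteq U\}
=\{N\in\MM((P_V)^{J\cap V})\mid N\subseteq U\}.
\]
\end{lemma}

\begin{proof}
Let $M\models P^J$, and let $N\subseteq M\cap V$ be a model of
$(P_V)^{J\cap V}$. Then $N\cup(M\setminus V)\models P^J$, because the rules
outside $P_V$ have no head atom in $V$. Hence $M\cap V$ is minimal if $M$ is.
Conversely, let $N\subseteq U$ be a minimal model of $(P_V)^{J\cap V}$. The
model $N\cup(U\setminus V)$ includes some $M\in\MM(P^J)$, and $M\cap V=N$ by
the minimality of $N$.
\end{proof}

The five program transformations of Brass and Dix \cite{bd99} are as follows.
\begin{itemize}
\item \textbf{Unfolding}: replace a rule $A\la b,B,\naf C$, where $b\notin B$,
by all rules $A\cup(A'\setminus\{b\})\la B\cup B',\naf(C\cup C')$ such that
$A'\la B',\naf C'$ is in the program and $b\in A'$.
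\item \textbf{Elimination of tautologies}: delete a rule with
$A\cap B\neq\emptyset$.
\item \textbf{Elimination of nonminimal rules}: delete $A\la B,\naf C$ if
another rule $A'\la B',\naf C'$ has $A'\subseteq A$, $B'\subseteq B$ and
$C'\subseteq C$.
\item \textbf{Positive reduction}: delete $\naf c$ from a body if $c$ occurs in
no head.
\item \textbf{Negative reduction}: delete $A\la B,\naf C$ if there is a fact
$A'\la$ with $A'\subseteq C$.
\end{itemize}
We refer to the first three as \emph{partial evaluation}, and write $P\sim Q$
if $P$ and $Q$ are connected by such steps and their inverses. The next lemma
is essentially contained in \cite{bd99}; see also \cite{ss97}. We include a
proof.

\begin{lemma}\label{lem:pe}
Every program is $\sim$-equivalent to a negative program. Moreover, $P\sim Q$
if and only if $\MM(P^J)=\MM(Q^J)$ for all $J$.
\end{lemma}

\begin{proof}
Fix an atom $b$. Delete all tautologies and then unfold every positive body
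occurrence of $b$. The new rules contain $b$ neither in the head nor in the
positive body. So $b$ disappears from the positive bodies, and treating other
atoms does not bring it back. This proves the first claim.

The two eliminations preserve the models of every reduct. Consider an unfolding
of $A\la b,B,\naf C$, and let $R$ and $R'$ be the reducts by $J$ before and
after it. If $C$ meets $J$, then $R=R'$. Otherwise $R'$ arises from $R$ by
adding all resolvents of $A\la b,B$ on $b$ and possibly deleting that rule.
Every model of $R$ is a model of $R'$, so it suffices to show that each
$M\in\MM(R')$ satisfies $A\la b,B$. Suppose that $\{b\}\cup B\subseteq M$ and
$A\cap M=\emptyset$. Since $M\setminus\{b\}\not\models R'$, some rule $A'\la B'$
of $R'$ has $B'\subseteq M$ and $A'\cap M=\{b\}$. No resolvent has $b$ in its
head, so this rule is in $R$. Its resolvent is violated by $M$, a
contradiction.

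For the converse we may now assume that $P$ and $Q$ are negative and have no
nonminimal rules. Let $A\la\naf C$ be in $P$, and put $Z=B_P\cup B_Q$ and
$J=Z\setminus C$. The set $Z\setminus A$ includes no model of $P^J$, hence none
of $Q^J$. So $Q$ has a rule $A'\la\naf C'$ with $A'\subseteq A$ and
$C'\subseteq C$. By symmetry and minimality, $P=Q$.
\end{proof}

A \emph{pure disjunction} is a nonempty disjunction of atoms or a nonempty
disjunction of negative literals. A set of atoms satisfies it if it does so
classically, with $\mathit{not}$ read as negation. For a family $\cW$ of sets,
$\Th(\cW)$ consists of the pure disjunctions satisfied by all members of $\cW$.

As in \cite{bd99,wz03}, a \emph{BD-semantics} $\cS$ assigns to each program $P$
a set $\cS(P)$ of pure disjunctions. This set must be closed under passing to
larger pure disjunctions, contain the facts of $P$, and contain $\naf a$ for
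each $a\notin\head(P)$. It is \emph{consistent} if it does not contain a
disjunction together with the complements of all its disjuncts. Suppose each
$\cW(P)$ is a nonempty family of minimal models of reducts of $P$. Then
$P\mapsto\Th(\cW(P))$ is a BD-semantics with consistent values.

\section{Transformations, Relevance and Perfect Models}\label{sec:imp}

A BD-semantics \emph{allows} a transformation if applying the transformation
never changes $\cS(P)$. Our \emph{ten requirements} are that $\cS$ allows each
of the five transformations, together with the following five.
\begin{description}
\item[(Con)] $\cS(P)$ is consistent for every $P$.
\item[(WF)] For normal $P$, $\cS(P)=\Th(\{T,\Gamma(T)\})$. These are the pure
disjunctions with a disjunct that is true in the well-founded model.
\item[(Perf)] For stratified $P$, $\cS(P)$ consists of the pure disjunctions
satisfied by all perfect models.
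\item[(Snd)] Every stable model of $P$ satisfies $\cS(P)$.
\item[(Rel)] If $V$ splits $P$, then $\cS(P)$ and $\cS(P_V)$ contain the same
pure disjunctions over $V$.
\end{description}
The last one is Dix's Relevance \cite{dix95}, stated for splitting sets. It
says that a query can be answered from the rules on which it depends.

We have not listed the Elimination of s-implications of \cite{wz03}, which
deletes a rule when another rule is obtained from it by moving negated atoms
into the head. Without restrictions it conflicts with (WF). In the program
$\{a\la\naf c,\naf d;\ c\la\naf d;\ d\la\naf d\}$ the atom $a$ is undefined.
Yet we may add the nonminimal rule $a\vee c\la\naf d$, use it to delete the
first rule, and remove it again. This yields $\naf a$.

The following example shows that the standard requirements are in conflict as
well.

\begin{example}\label{ex:key}
Consider the programs
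\[
P_1:\ \begin{array}{rcl}
x\vee y&\la&\\ a\vee b&\la&\\ y&\la&b,\naf a\\ y&\la&a,\naf b
\end{array}
\quad
P_2:\ \begin{array}{rcl}
x\vee y&\la&\\ a\vee b&\la&\\ a&\la&x,\naf a\\ b&\la&x,\naf b
\end{array}
\quad
N:\ \begin{array}{rcl}
x\vee y&\la&\\ a\vee b&\la&\\ a\vee y&\la&\naf a\\ b\vee y&\la&\naf b
\end{array}
\]
Unfolding both body occurrences of $x$ turns $P_2$ into $N$. In $P_1$,
unfolding $b$ in the third rule gives $a\vee y\la\naf a$. Unfolding $a$ in the
fourth rule then gives $b\vee y\la\naf b$ and $y\la\naf a,\naf b$. Negative
reduction deletes the latter, and we obtain $N$ again. Thus the transformations
can reverse a dependency: $x,y$ depend on $a,b$ in $P_1$, while $a,b$ depend on
$x,y$ in $P_2$.
\end{example}

\begin{theorem}\label{thm:imp}
No BD-semantics allows Unfolding and Negative reduction and satisfies
{\rm(Perf)} and {\rm(Rel)}. More precisely, let $\cS$ allow these two
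transformations and satisfy {\rm(Perf)} for literals.
\begin{enumerate}
\item For some $P$ and some $V$ splitting $P$, a literal over $V$ lies in
$\cS(P)\setminus\cS(P_V)$.
\item If $\cS$ satisfies {\rm(Con)}, then also, for some $P$ and some $V$
splitting $P$, a literal over $V$ lies in $\cS(P_V)\setminus\cS(P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The program $P_1$ is stratified, with $V_1=\{a,b\}$ and $V_2=\{a,b,x,y\}$. Its
perfect models are $\{a,y\}$ and $\{b,y\}$. Hence
$\naf x\in\cS(P_1)=\cS(N)=\cS(P_2)$. The set $\{x,y\}$ splits $P_2$. The bottom
$\{x\vee y\la\}$ has the perfect model $\{x\}$, so it does not yield $\naf x$.
This proves the first part.

For the second part, suppose that every literal over $V$ in $\cS(P_V)$ is
always in $\cS(P)$. Let
\[
R=\{c\vee d\la\,;\ \ c\la y,\naf c;\ \ d\la y,\naf d\}.
\]
The set $\{a,b,x,y\}$ splits $P_1\cup R$ with bottom $P_1$, so
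$\naf x\in\cS(P_1\cup R)$. None of $a,b,x$ occurs in a head of $R$. The steps
of Example~\ref{ex:key} therefore turn both $P_1\cup R$ and $P_2\cup R$ into
$N\cup R$, and $\naf x\in\cS(P_2\cup R)$.

The permutation $(x\,y)(a\,c)(b\,d)$ maps $P_2\cup R$ to itself. Repeating the
argument with the permuted programs gives $\naf y\in\cS(P_2\cup R)$. Since
$x\vee y$ is a fact, (Con) fails.
\end{proof}

\section{Anchored Models and Well-founded Semantics}\label{sec:am}

We now keep Unfolding, (Perf) and (Rel). The equations $U=\Gamma(L)$ and
$L=\Gamma(U)$ suggest asking that each of $L$ and $U$ be a minimal model of the
reduct by the other. This is essentially the notion of stable fixpoint in
\cite{hab24}, and such pairs need not exist. We treat the two components
differently. We \emph{choose} one minimal model $U$, and take as true whatever
holds in \emph{all} the cases that remain inside $U$.

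\begin{definition}
If $P^U$ has a model included in $U$, put
\[
K_P(U)=\bigcap\{M\mid M\subseteq U,\ M\models P^U\}.
\]
An interpretation $(L,U)$ is an \emph{anchored model} of $P$ if
\[
U\in\MM(P^L)\qquad\text{and}\qquad L=K_P(U).
\]
The set of anchored models is $\AM(P)$. The \emph{worlds} of an anchored model
$(L,U)$ are $U$ and the minimal models of $P^U$ included in $U$. Let $\cW(P)$
be the set of worlds of all anchored models, and put $\awfs(P)=\Th(\cW(P))$.
\end{definition}

The first condition gives $U\models P^U$, so $K_P(U)$ is defined. A literal is
in $\awfs(P)$ exactly when it is true in every anchored model.

\begin{example}\label{ex:am}
\begin{enumerate}
\item The program
$\{w\vee s\vee t\la\,;\ w\la\naf t;\ s\la\naf w;\ t\la\naf s\}$ has no partial
stable model in the sense of \cite{prz91}. It has the anchored model
$(\emptyset,\{w,s,t\})$, and all worlds of this model satisfy $w\vee s\vee t$.

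\item The travel program of \cite{wz03} is
$\{b\vee l\la\naf p;\ l\vee p\la\}$. If $p\in L$, then $U=\{p\}$. If
$p\notin L$, then $U$ is $\{l\}$ or $\{b,p\}$, and the latter is excluded
because $K_P(\{b,p\})=\{p\}$. So $\awfs$ derives $\naf b$. This is the
conclusion that Wang and Zhou found missing from D-WFS and STATIC.

\item The only anchored model of
$\{a\vee b\la\,;\ a\la\naf a;\ b\la\naf b;\ c\la\naf a,\naf b\}$ is
$(\emptyset,\{a,b,c\})$. Here Negative reduction fails: D-WFS derives $\naf c$
and $\awfs$ does not.
\end{enumerate}
\end{example}

\begin{theorem}\label{thm:am}
Let $P$ be a program.
\begin{enumerate}
\item $\AM(P)\neq\emptyset$.
\item If $V$ splits $P$, then $\AM(P_V)=\{I|V\mid I\in\AM(P)\}$.
\item If $P\sim Q$, then $\AM(P)=\AM(Q)$.
\item The total anchored models are the stable models. If $P$ is stratified,
$\AM(P)$ is the set of perfect models. If $P$ is normal, it is the set of
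partial stable models.
\end{enumerate}
\end{theorem}

The proof needs two properties of $K_P$ and two lemmas. If $U'\subseteq U$,
then every model of $P^{U'}$ inside $U'$ is a model of $P^U$ inside $U$. Hence,
whenever $K_P(U')$ is defined,
\begin{equation}\label{eq:anti}
U'\subseteq U\quad\text{implies}\quad K_P(U)\subseteq K_P(U').
\end{equation}
Also, $K_P(U)$ is the intersection of the \emph{minimal} models of $P^U$ inside
$U$. So if $V$ splits $P$ and $U\models P^U$, Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:proj}
K_P(U)\cap V=K_{P_V}(U\cap V).
\end{equation}

Call $U\subseteq B_P$ \emph{closed} if $U\models P^U$ and
$U\models P^{K_P(U)}$. A \emph{descent step} replaces a closed set $U$ by any
minimal model $U'\subseteq U$ of $P^{K_P(U)}$.

\begin{lemma}\label{lem:descent}
A descent step yields a closed set. Starting from a closed set $U$, repeated
steps reach the upper set of an anchored model after at most $|U|$ proper
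decreases. If $V$ splits $P$ and $U\cap V$ is the upper set of an anchored
model of $P_V$, then the steps do not change $U\cap V$.
\end{lemma}

\begin{proof}
Put $L=K_P(U)$. Since $L\subseteq U$ and $U'\models P^L$, we have
$U'\models P^U$. Therefore $L\subseteq U'$, and so $U'\models P^{U'}$. By
(\ref{eq:anti}), $L\subseteq K_P(U')$, so $U'\models P^{K_P(U')}$. Thus $U'$ is
closed. If $U'=U$, then $(L,U)$ is anchored.

For the last claim, (\ref{eq:proj}) shows that $U\cap V$ is a minimal model of
$(P_V)^{L\cap V}$. Its subset $U'\cap V$ is a model of the same program, so the
two are equal.
\end{proof}

\begin{lemma}\label{lem:agree}
Let $(L,U)$ be an interpretation with $U\in\MM(P^L)$ and $K_P(U)\subseteq L$.
If $P$ is stratified, then $L=U$ and $U$ is a perfect model. If $P$ is normal,
then $T\subseteq L$ and $U\subseteq\Gamma(T)$.
\end{lemma}

\begin{proof}
Let $P$ be stratified. Assume inductively that $L$ and $U$ agree on $V_{i-1}$,
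and put $Q=P_{V_i}$. The reducts of $Q$ by $L\cap V_i$ and by $U\cap V_i$
coincide. By Lemma~\ref{lem:split}, $U\cap V_i$ is a minimal model of this
reduct. Hence $U\cap V_i=K_Q(U\cap V_i)\subseteq L$ by (\ref{eq:proj}). In the
end $L=U$, so $U$ is stable.

If $P$ is normal, then $U=\Gamma(L)$ and $\Gamma^2(L)=K_P(U)\subseteq L$. Thus
$T\subseteq L$ and $U\subseteq\Gamma(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:am}]
We start with part 2. Restrictions of anchored models are anchored by
Lemma~\ref{lem:split} and (\ref{eq:proj}). Conversely, let
$(L_0,U_0)\in\AM(P_V)$ and put $U=U_0\cup(B_P\setminus V)$. The head of every
rule outside $P_V$ is included in $U$. So $U\models P^J$ for all
$J\supseteq L_0$. In particular $U\models P^U$, and $K_P(U)\supseteq L_0$ by
(\ref{eq:proj}). Thus $U$ is closed. Lemma~\ref{lem:descent} and
(\ref{eq:proj}) give an anchored model of $P$ whose restriction is $(L_0,U_0)$.

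Part 1 follows with $V=\emptyset$, since $(\emptyset,\emptyset)$ is an anchored
model of the empty program. Part 3 follows from Lemma~\ref{lem:pe}, because the
definition depends only on $\MM(P^L)$ and $\MM(P^U)$.

For part 4, note that $U\in\MM(P^U)$ implies $K_P(U)=U$. This proves the first
claim, and Lemma~\ref{lem:agree} then gives the second. For normal programs the
two defining conditions read $U=\Gamma(L)$ and $L=\Gamma(U)$.
\end{proof}

\begin{theorem}\label{thm:awfs}
$\awfs$ is a BD-semantics that meets all ten requirements except Negative
reduction. It allows Negative reduction when the fact used is a single atom or
belongs to a stratified bottom of the program.
\end{theorem}

\begin{proof}
The family $\cW(P)$ is nonempty and consists of minimal models of reducts. So
$\awfs$ is a BD-semantics satisfying (Con). Theorem~\ref{thm:am}(4) gives (Snd)
and (Perf). For normal $P$, the worlds include $T$ and $\Gamma(T)$ and lie
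between them, which gives (WF). By Theorem~\ref{thm:am}(2) and
Lemma~\ref{lem:split}, $\cW(P_V)=\{M\cap V\mid M\in\cW(P)\}$. This gives (Rel).
Partial evaluation preserves $\cW(P)$ by Lemma~\ref{lem:pe}.

Let $Q$ arise from $P$ by a reduction, and let $(L,U)$ be an anchored model of
either program. It suffices to show that $P^L=Q^L$ and $P^U=Q^U$. For Positive
reduction this holds because $c\notin U$. For Negative reduction it holds if
the fact $A'$ meets $L$. That is clear when $A'$ is a single atom. If the fact
belongs to a stratified bottom $P_V$, then $Q_V$ is stratified too. Hence
$L\cap V=U\cap V$ by Theorem~\ref{thm:am}, and this set meets $A'$.
\end{proof}

\section{An Axiomatic Characterization}\label{sec:ax}

We next show that the definition of anchored models is forced by structural
postulates. A \emph{three-valued semantics} is any mapping $\cM$ from programs
to sets of interpretations.

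Recall the three-valued reduct $P/I$ of \cite{prz91}. It deletes the rules with
a negative literal that is false in $I$, and removes the negative literals that
are true in $I$. The remaining negative literals of a body, if there are any,
are replaced by one constant $\mathbf u$. Note that $P^U$ consists of the rules
of $P/I$ without $\mathbf u$, and that $P^L$ is obtained by erasing
$\mathbf u$.

\begin{description}
\item[(M1) Existence.] $\cM(P)\neq\emptyset$ for every $P$.
\item[(M2) Satisfaction.] The following holds for each $I\in\cM(P)$ and each
rule of $P$. If no body literal is false, then some head atom is not false. If
all body literals are true and exactly one head atom is not false, then that
atom is true.
\item[(M3) Reduct.] If $P/I=Q/I$, then $I\in\cM(P)$ iff $I\in\cM(Q)$.
\item[(M4) Partial evaluation.] If $P\sim Q$, then $\cM(P)=\cM(Q)$.
\item[(M5) Relevance.] If $V$ splits $P$, then
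$\cM(P_V)=\{I|V\mid I\in\cM(P)\}$.
\item[(M6) Support.] If $P$ is negative and $a$ is true in $I\in\cM(P)$, then
some rule of $P$ has a true body and has $a$ as its only head atom that is not
false.
\end{description}

Postulate (M2) is weaker than the usual demand that the maximum truth value in
the head be at least the value of the body. Postulate (M3) says that candidates
are tested against their own reducts, but leaves the test open. Postulate (M6)
is restricted to negative programs, since otherwise an atom may be true by
cases, as $c$ is in the presence of $a\vee b\la$, $c\la a$ and $c\la b$.

\begin{theorem}\label{thm:unique}
$\AM$ satisfies {\rm(M1)--(M6)}. If a three-valued semantics $\cM$ satisfies
{\rm(M1)--(M5)}, then $\AM(P)\subseteq\cM(P)$ for every program $P$. If $\cM$
also satisfies {\rm(M6)}, then $\cM=\AM$.
\end{theorem}

We first prove three lemmas. In each of them $\cM$ satisfies (M1)--(M5).

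\begin{lemma}\label{lem:local}
Let $I=(L,U)$. If $\MM(P^L)=\MM(Q^L)$ and $\MM(P^U)=\MM(Q^U)$, then
$I\in\cM(P)$ iff $I\in\cM(Q)$.
\end{lemma}

\begin{proof}
Suppose $L\neq U$ and fix $d\in U\setminus L$. Obtain programs $P'$ and $Q'$
from $P/I$ and $Q/I$ by writing $\naf d$ for $\mathbf u$. Then $P'/I=P/I$ and
$Q'/I=Q/I$. The reduct of $P'$ by $J$ is $P^U$ if $d\in J$, and $P^L$
otherwise. The same holds for $Q'$ and $Q$. So $P'\sim Q'$ by
Lemma~\ref{lem:pe}, and (M3) and (M4) give the claim. If $L=U$, argue in the
same way with $P'=P^U$ and $Q'=Q^U$.
\end{proof}

\begin{lemma}\label{lem:nec}
If $(L,U)\in\cM(P)$, then $U\in\MM(P^L)$ and $K_P(U)\subseteq L$.
\end{lemma}

\begin{proof}
By (M2), $U\models P^L$. Suppose a proper subset of $U$ is a model of $P^L$. It
is also a model of $P^U$, so no minimal model of $P^L$ or $P^U$ includes $U$.
Take an atom $c\notin U$ and add to $P$ the positive rule $c\la U$. This changes
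neither $\MM(P^L)$ nor $\MM(P^U)$. By Lemma~\ref{lem:local}, $\cM$ assigns
$(L,U)$ to the new program as well. But the new rule violates (M2).

Now let $a\in K_P(U)$. A minimal model of $P^L$ or $P^U$ is a model of $P^U$
inside $B_P$. So it either meets $B_P\setminus U$ or contains $a$. By
Lemma~\ref{lem:local} we may add the fact $\{a\}\cup(B_P\setminus U)\la$. Then
$a\in L$ by (M2).
\end{proof}

The next lemma provides a model inside a prescribed set. As in
Example~\ref{ex:key}, the idea is to reverse a dependency. Two new atoms that
merely observe the program are turned into a choice that controls it.

\begin{lemma}\label{lem:select}
Let $Q$ be negative and $U\models Q^\emptyset$. Then there is
$(L',U')\in\cM(Q)$ with $U'\subseteq U$.
\end{lemma}

\begin{proof}
Take two atoms outside $B_Q\cup U$, and consider the program whose only rule is
their disjunction. By (M1) and Lemma~\ref{lem:nec}, $\cM$ assigns to it an
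interpretation in which one of the two is false. Call this atom $y$ and the
other one $x$. Define
\begin{align*}
Q_1&=Q\cup\{x\vee y\la\}\cup\{y\la f\mid f\in B_Q\setminus U\},\\
Q_2&=\{x\vee y\la\}\cup\{A\la y,\naf C\mid (A\la\naf C)\in Q\}\\
&\qquad\cup\{A\cap U\la x,\naf C\mid (A\la\naf C)\in Q\}.
\end{align*}
The heads $A\cap U$ are nonempty because $U\models Q^\emptyset$.

For every $J$, both $Q_1^J$ and $Q_2^J$ have exactly the minimal models
\[
M\cup\{y\}\ \text{ with } M\in\MM(Q^J),\qquad
M\cup\{x\}\ \text{ with } M\in\MM(Q^J),\ M\subseteq U.
\]
For $Q_1^J$, split at $B_Q$. A minimal model consists of some $M\in\MM(Q^J)$
and exactly one of $x,y$, and $x$ is possible just when $M\subseteq U$. For
$Q_2^J$, split at $\{x,y\}$. A minimal model consists either of $y$ and a
minimal set meeting all facts $A$ of $Q^J$, or of $x$ and a minimal set meeting
all the sets $A\cap U$. Sets of the second kind are precisely the minimal
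models of $Q^J$ inside $U$.

Hence $\cM(Q_1)=\cM(Q_2)$ by Lemma~\ref{lem:pe} and (M4). By (M5) for $Q_2$ and
$\{x,y\}$, this set contains an interpretation $I$ in which $y$ is false. By
(M2) for $Q_1$, every $f\in B_Q\setminus U$ is false in $I$. Finally,
$I|B_Q\in\cM(Q)$ by (M5) for $Q_1$ and $B_Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
\emph{$\AM$ satisfies the postulates.} Theorem~\ref{thm:am} gives (M1), (M4)
and (M5). Postulate (M3) holds because $P/I$ determines $P^L$ and $P^U$. The
first half of (M2) says that $U\models P^L$. For the second half, suppose a
rule has $B\subseteq L$, $C\cap U=\emptyset$ and $A\cap U=\{a\}$. Every model
of $P^U$ inside $U$ includes $L$ and hence contains $a$. So $a\in L$. For (M6),
if $a\in L$, then $U\setminus\{a\}$ violates a fact of $P^U$. This fact comes
from the required rule.

\emph{$\AM$ is least.} Let $(L,U)\in\AM(P)$. By Lemma~\ref{lem:pe} and (M4) we
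may assume that $P$ is negative, so its reducts consist of facts. Put
$E=U\setminus L$ and $F=B_P\setminus U$. Define the negative program
\[
Q=P^U\ \cup\ \{A\la\naf E\mid (A\la)\in P^L\}\ \cup\
\{\{e\}\cup F\la\naf e\mid e\in E\}.
\]
Then
\[
Q^U=P^U,\qquad Q^\emptyset=Q^L=P^L\cup\{\{e\}\cup F\la\ \mid e\in E\}.
\]
This also holds when $E=\emptyset$, for then $P^L=P^U$. Each minimal model of
$P^L$ equals $U$ or meets $F$, so $\MM(Q^L)=\MM(P^L)$. By
Lemma~\ref{lem:local} it suffices to prove $(L,U)\in\cM(Q)$.

Since $U\models Q^\emptyset$, Lemma~\ref{lem:select} gives $(L',U')\in\cM(Q)$
with $U'\subseteq U$. By Lemma~\ref{lem:nec}, $U'\in\MM(Q^{L'})$ and
$K_Q(U')\subseteq L'$. We show that $(L',U')=(L,U)$.
\begin{enumerate}
\item Since $P^U\subseteq Q^{L'}$, the set $U'$ is a model of $P^U$ inside $U$.
So $L\subseteq U'$. If some $e\in E$ were outside $U'$, it would be outside
$L'$, and $U'$ would violate the fact $\{e\}\cup F$ of $Q^{L'}$. Hence $U'=U$.

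\item It follows that $L=K_P(U)=K_Q(U)\subseteq L'$.

\item Suppose that $e\in E\cap L'$. Then $Q^{L'}$ consists of $P^U$ and the
facts $\{e'\}\cup F$ with $e'\in E\setminus L'$. Since $e\notin K_P(U)$, some
subset of $U\setminus\{e\}$ is a model of $P^U$. As $P^U$ consists of facts,
$U\setminus\{e\}$ itself is a model of $P^U$. It also contains each such $e'$.
This contradicts $U\in\MM(Q^{L'})$. Hence $L'=L$.
\end{enumerate}

\emph{Uniqueness.} Assume (M6) as well and let $(L,U)\in\cM(P)$, again with $P$
negative. For each $a\in L$ there is a fact $A$ of $P^U$ with $A\cap U=\{a\}$.
So $L\subseteq K_P(U)$. By Lemma~\ref{lem:nec}, $(L,U)$ is anchored.
\end{proof}

The established semantics of the classical fragments are therefore consequences
of the postulates.

\begin{corollary}
Let $\cM$ satisfy {\rm(M1)--(M5)}. The total members of $\cM(P)$ are the stable
models. For stratified $P$, $\cM(P)$ is the set of perfect models. For normal
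$P$, the well-founded model is the least informative member of $\cM(P)$. For
every $P$, each literal true in all members of $\cM(P)$ is in $\awfs(P)$.
\end{corollary}

\begin{proof}
Combine $\AM(P)\subseteq\cM(P)$ and Theorem~\ref{thm:am}(4) with
Lemmas~\ref{lem:nec} and~\ref{lem:agree}.
\end{proof}

\begin{proposition}
If any one of {\rm(M1)--(M5)} is omitted, the other four do not imply
$\AM(P)\subseteq\cM(P)$ for all $P$.
\end{proposition}

\begin{proof}
Without (M1), take $\cM(P)=\emptyset$. Without (M2), take
$\cM(P)=\{(\emptyset,\emptyset)\}$.

Without (M3), keep the anchored models whose upper sets are minimal among those
of anchored models. This loses the well-founded model of
$\{a\la\naf b;\ b\la\naf a\}$. Only (M5) needs proof. Given a kept model of
$P_V$, extend it to an anchored model of $P$, and pass to a kept model whose
upper set is included in that of the extension. By minimality its restriction
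is the given model. Conversely, let $(L,U)\in\AM(P)$ and
$(L_0,U_0)\in\AM(P_V)$ with $U_0\subsetneq U\cap V$. Put
$U'=U_0\cup(U\setminus V)$. By (\ref{eq:anti}) and (\ref{eq:proj}),
$L\cap V\subseteq L_0$. So $U'$ includes $L\cup L_0$ and is a model of
$P^{L\cup L_0}$. The same two properties give $K_P(U')\supseteq L\cup L_0$.
Thus $U'$ is closed, and by Lemma~\ref{lem:descent} the model $(L,U)$ is not
kept.

Without (M4), take the anchored models of the shifted program \cite{dgm96}, in
which $A\la B,\naf C$ is replaced by the rules
$a\la B,\naf(C\cup(A\setminus\{a\}))$ for $a\in A$. Shifting commutes with
taking bottoms, and the reduct of the shifted program by $I$ is determined by
$P/I$ and $I$. Also, (M2) for the shifted rules implies (M2) for the original
rule. So the other four postulates hold. The stable model $\{a,b\}$ of
$\{a\vee b\la\,;\ a\la b;\ b\la a\}$ is lost.

Without (M5), fix atoms $a,b,d$ and remove $(\emptyset,\{a,d\})$ from $\AM(P)$
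whenever $\{b,d\}\in\MM(P^\emptyset)$. Postulates (M2)--(M4) remain true. So
does (M1), because in that case $\{b,d\}$ is closed and includes the upper set
of another anchored model. An anchored model of
$\{a\vee b\la\naf d;\ d\la\naf d\}$ is lost.
\end{proof}

\section{Compatible Sets of Requirements}\label{sec:class}

We return to the ten requirements and show that Theorem~\ref{thm:imp} describes
their only conflict.

\begin{theorem}\label{thm:class}
A subset of the ten requirements is met by some BD-semantics if and only if it
omits at least one of Unfolding, Negative reduction, {\rm(Perf)} and
{\rm(Rel)}.
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{thm:imp}. For sufficiency we need four semantics,
each meeting nine requirements. The one without Negative reduction is $\awfs$.

\emph{Without} (Perf). We adapt the stable classes of \cite{bs92}. A
\emph{cycle} is a sequence $J_0,\ldots,J_k=J_0$ with $k\geq1$ and
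$J_{i+1}\in\MM(P^{J_i})$. Let $\Cyc(P)$ be the family of sets lying on cycles,
and take $\Th(\Cyc(P))$. The family is nonempty by finiteness and contains the
stable models. This gives (Con) and (Snd).

Partial evaluation preserves cycles by Lemma~\ref{lem:pe}. Suppose $Q$ arises
from $P$ by a reduction and $J$ is a minimal model of a reduct of either
program. Then $J$ contains only head atoms and meets every fact common to the
two programs, so $P^J=Q^J$. Thus the reductions preserve cycles too.

If $V$ splits $P$, then
\begin{equation}\label{eq:cyc}
\Cyc(P_V)=\{J\cap V\mid J\in\Cyc(P)\}.
\end{equation}
Indeed, by Lemma~\ref{lem:split} with $U=B_P$, steps of $P$ restrict to steps
of $P_V$, and each step of $P_V$ from $J\cap V$ lifts to a step of $P$ from
$J$. Follow a cycle of $P_V$ of length $k$ repeatedly, lifting each step. Two
of the sets obtained at positions $k,2k,\ldots$ coincide, which gives the
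required cycle of $P$. This proves (\ref{eq:cyc}) and hence (Rel).

For normal $P$, the sets $T$ and $\Gamma(T)$ lie on a cycle. Each $J\in\Cyc(P)$
satisfies $J=\Gamma^{2m}(J)\supseteq\Gamma^{2m}(\emptyset)$ for arbitrarily
large $m$, so $T\subseteq J$. Applying this to the predecessor of $J$ gives
$J\subseteq\Gamma(T)$. This proves (WF).

\emph{Without} (Rel). Consider the pairs $L\subseteq U$ with $U\in\MM(P^L)$ and
$L\in\MM(P^U)$. If there are any, take $\Th$ of the family of their components.
Otherwise take $\Th(\Cyc(P))$. Such pairs form cycles, so all five
transformations preserve them. Stable models and the well-founded model of a
normal program are such pairs. Together with the previous case this gives
(Con), (Snd) and (WF). Each pair has $K_P(U)\subseteq L$, so
Lemma~\ref{lem:agree} gives (Perf).

\emph{Without Unfolding.} Obtain $P_\circ$ from $P$ by discarding each rule
$A\la B,\naf C$ such that $C$ meets all members of $\Cyc(P)$, and take
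$\awfs(P_\circ)$. No fact is discarded, so this is a BD-semantics satisfying
(Con). By (\ref{eq:cyc}), $(P_\circ)_V=(P_V)_\circ$, which gives (Rel).

Let $Q$ arise from $P$ by one of the four remaining transformations. Then
$\Cyc(Q)=\Cyc(P)$. A rule removed by Negative reduction is discarded anyway. If
a nonminimal rule is retained, so is the rule subsuming it. Positive reduction
does not affect whether a rule is discarded. Hence either $Q_\circ=P_\circ$, or
$Q_\circ$ arises from $P_\circ$ by an elimination or by Positive reduction. So
$\awfs(Q_\circ)=\awfs(P_\circ)$.

For $J\in\Cyc(P)$ we have $(P_\circ)^J=P^J$. Thus stable models of $P$ are
stable for $P_\circ$, and (Snd) holds. If $P$ is stratified, so is $P_\circ$.
For (Perf) it remains to show that each stable model $M$ of $P_\circ$ is stable
for $P$. Assume inductively that $M\cap V_{i-1}$ is stable for $P_{V_{i-1}}$.
By (\ref{eq:cyc}) it is the restriction of a member of $\Cyc(P)$. So it meets
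the set $C$ of every discarded rule of $P_{V_i}$. Hence $P_{V_i}$ and
$(P_\circ)_{V_i}$ have the same reduct by $M\cap V_i$. By
Lemma~\ref{lem:split}, $M\cap V_i$ is stable for $P_{V_i}$.

Finally, let $P$ be normal and let $\Gamma_\circ$ be the operator of $P_\circ$.
Then $\Gamma_\circ(J)\subseteq\Gamma(J)$. Equality holds for $J\supseteq T$,
since $T\in\Cyc(P)$. So $(T,\Gamma(T))$ is a partial stable model of $P_\circ$.
Let $(L,U)$ be any partial stable model of $P_\circ$, and put
$T_k=\Gamma^{2k}(\emptyset)$. If $T_k\subseteq L$, then
$U=\Gamma_\circ(L)\subseteq\Gamma(T_k)$. Since $\Gamma(T_k)\supseteq T$, we get
$L=\Gamma_\circ(U)\supseteq\Gamma_\circ(\Gamma(T_k))=T_{k+1}$. Hence
$T\subseteq L$. So $P$ and $P_\circ$ have the same well-founded model, and (WF)
holds.
\end{proof}

\section{Argumentation and Unfounded Sets}\label{sec:arg}

Wang and Zhou \cite{wz03} take it as evidence for a semantics that it can be
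defined by transformations, by argumentation and by unfounded sets.
Theorem~\ref{thm:unique} is a characterization of the first kind. We now give
the other two.

A \emph{hypothesis} is a set $F\subseteq B_P$ of atoms assumed to be false. As
in collective argumentation \cite{boc03}, $F$ \emph{attacks} a hypothesis $G$
if every model of $P^{B_P\setminus F}$ meets $G$. Say that $F$ \emph{proves}
$a\in B_P$ if $F$ attacks $F\cup\{a\}$. This corresponds to the cancellation of
assumed atoms from disjunctions in \cite{wan00}. Say that $F$ \emph{defends}
$G$ if $F$ proves some member of every hypothesis that attacks $G$.

\begin{definition}
A hypothesis $F$ is \emph{complete} if it does not attack itself and is maximal
among the hypotheses that $F$ defends.
\end{definition}

In Dung's setting \cite{dun95} each set defends a greatest set, and a complete
extension must equal it. With disjunction there may be several maximal defended
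sets, and we ask that $F$ be one of them.

The next definition is a variant of those in \cite{els97,lrs97}.

\begin{definition}
A set $X$ is \emph{unfounded} for $(L,U)$ if each rule whose head meets $X$ has
a false body literal, a positive body atom in $X$, or a head atom in
$U\setminus X$.
\end{definition}

\begin{theorem}
Let $L\subseteq U\subseteq B_P$ and $F=B_P\setminus U$. The following are
equivalent.
\begin{enumerate}
\item $(L,U)$ is an anchored model of $P$.
\item $F$ is complete and $L$ is the set of atoms that $F$ proves.
\item $F$ is unfounded for $(L,U)$, no nonempty subset of $U$ is unfounded for
$(L,U)$, and $L$ is the set of atoms that $F$ proves.
\end{enumerate}
\end{theorem}

\begin{proof}
The hypothesis $F$ does not attack itself iff $P^U$ has a model inside $U$. In
that case the atoms it proves form $K_P(U)$. Also, $F$ is unfounded iff
$U\models P^L$, and this implies $U\models P^U$. So under each of the three
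statements $F$ does not attack itself and $L=K_P(U)$. Assume this from now on.

Enlarging an attacker preserves its attacks. Hence $F$ defends $G$ iff
$B_P\setminus L$ does not attack $G$, that is, iff $P^L$ has a model inside
$B_P\setminus G$. The maximal defended hypotheses are therefore the complements
of the minimal models of $P^L$. So 1 and 2 are equivalent.

If $U\models P^L$, then a set $X\subseteq U$ is unfounded iff
$U\setminus X\models P^L$. So 1 and 3 are equivalent.
\end{proof}

\section{Computation}\label{sec:comp}

Deciding whether a disjunctive program has a partial stable model is
$\Sigma^p_2$-complete \cite{eg95}. An anchored model, in contrast, can be found
by an alternating iteration that never revises a choice.

\begin{theorem}\label{thm:cx}
An anchored model of a given program can be computed in polynomial time with an
NP oracle. For negative programs no oracle is needed. Deciding whether a pure
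disjunction $D$ belongs to $\awfs(P)$ is $\Pi^p_2$-complete.
\end{theorem}

\begin{proof}
Apply descent steps to the closed set $B_P$. Computing $K_P(U)$, and shrinking
a model to a minimal one, each take polynomially many satisfiability tests. For
negative $P$, the set $K_P(U)$ consists of the atoms $a$ with $A\cap U=\{a\}$
for some fact $A$ of $P^U$, and a minimal model is found by deleting atoms
greedily.

To certify $D\notin\awfs(P)$, guess sets $L\subseteq U\subseteq B_P$ with
$U\models P^L$. For each $a\in U\setminus L$, guess a model of $P^U$ inside
$U\setminus\{a\}$. Also guess a model of $P^U$ inside $U$ that falsifies $D$.
Such a model exists iff some world falsifies $D$, because $D$ is pure. It
remains to check that no proper subset of $U$ is a model of $P^L$, and that all
models of $P^U$ inside $U$ include $L$. Both tests are in coNP. So the problem
is in $\Pi^p_2$.

For positive $P$, $\naf a\in\awfs(P)$ iff $a$ is in no minimal model of $P$.
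This problem is $\Pi^p_2$-hard \cite{eg95}.
\end{proof}

\section{Conclusion}\label{sec:con}

For finite propositional disjunctive programs, the usual requirements on a
well-founded semantics cannot all be met. One of Unfolding, Negative reduction,
Relevance and agreement with perfect models must be given up, and giving up any
one of them is enough. If Negative reduction is the one dropped, and the
semantics is to have three-valued models satisfying (M1)--(M6), then these
models are the anchored models.

The uniqueness is relative to the postulates, and the choice has a price. By
Example~\ref{ex:am}, $\awfs$ and D-WFS are incomparable. Moreover, an undefined
body can settle a disjunction. From
$\{x\vee y\la\,;\ x\la\naf d;\ d\la\naf d\}$, $\awfs$ derives $x$, the
alternative that is minimal whichever value $\naf d$ takes. By
Lemma~\ref{lem:nec}, every semantics satisfying (M1)--(M5) does the same. We
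leave open whether there is a comparable uniqueness theorem for semantics that
keep Negative reduction and give up the perfect models.

\end{document}
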